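# A short proof of the taxonomy of judgment aggregation rules, with one correction

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lang, Pigozzi, Slavkovik, van der Torre and Vesic classified ten judgment aggregation rules by inclusion and by six properties: majority-preservation, weak and strong unanimity, monotonicity, reinforcement and homogeneity. One entry of their classification is false: we show that the geodesic rule of Duddy and Piggins is not monotonic. We give a short, self-contained proof of all the other entries and of all the inclusion and non-inclusion relationships. One inequality covers the seven monotonic rules. Five agendas, each with at most ten rational judgment sets, supply every counterexample.

## 1 Introduction

When a group votes on logically connected issues, the majority opinions may contradict one another. Many rules have been proposed for reaching a consistent outcome. Some keep as much of the majority opinion as possible [5, 7, 8], some minimise a distance [3, 6], and some maximise a score [2].

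Lang et al. [1] compared ten such rules; see also the survey [9]. Their main result is a classification. It says which rules refine which others, and which of six properties each rule satisfies. Their proof proceeds largely rule by rule. Monotonicity alone takes three lemmas, two long case analyses, an agenda with 29 rational judgment sets and an enumeration of fourteen profiles. Other entries rest on results from voting theory, including the Young–Levenglick characterisation of Kemeny's rule [11]. We know of no other proof of the whole classification.

This note has three aims. The first is to treat the positive results uniformly, by writing each rule in terms of a cost attached to a candidate outcome. Monotonicity then needs no case analysis. The second is to obtain all negative results from five small agendas, with no appeal to voting theory. For example, two profiles on an agenda with five rational judgment sets give all three failures of majority-preservation and 24 of the 45 comparisons between rules. They also replace the 29-set example.

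The third aim is a correction. The classification cannot be proved exactly as printed, because it lists the geodesic rule as monotonic. Proposition 6 refutes this with three voters. Every other entry is proved in its original generality. The corrected classification is Theorem 1.

Several ingredients come from earlier work. The additive costs follow the additive majority rules of Nehring and Pivato [7]. The scores of Section 3.2 are the analogues of the Young [10] and Dodgson scores. The inequality in Lemma 2 is used in [1] for distance-based rules; the point here is that it applies to all seven monotonic rules. Example 2 enlarges an agenda from [1, Table 7]. The positive results on strong unanimity, reinforcement and homogeneity already have very short proofs in [1], and we use the same arguments.

Sections 2 and 3 set up the framework and the rules. Section 4 deals with majority-preservation, Section 5 with inclusions, and Section 6 with the remaining properties. Section 7 collects the results.

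## 2 Preliminaries

An *agenda* is a set $\mathcal A=\{\varphi_1,\neg\varphi_1,\dots,\varphi_\ell,\neg\varphi_\ell\}$ of propositional formulas, called *judgments*, together with a satisfiable constraint $\gamma$. Double negations cancel. A subset of $\mathcal A$ is *consistent* if it is satisfiable together with $\gamma$. It is *rational* if it is consistent and contains one judgment from each pair. We write $\mathcal J$ for the set of rational judgment sets, and $ext(S)$ for the set of those containing $S$.

A *profile* is a sequence $P=\langle J_1,\dots,J_n\rangle$ of members of $\mathcal J$. The *support* $N(P,\varphi)$ is the number of voters $i$ with $\varphi\in J_i$. The *margin* of $\varphi$ is $\mu(P,\varphi)=N(P,\varphi)-N(P,\neg\varphi)$. Put
$$m(P)=\{\varphi:\mu(P,\varphi)>0\},\qquad V(J,P)=m(P)\setminus J .$$
Thus $V(J,P)$ consists of the majority judgments that $J$ overrules. We call $P$ *majority-consistent* if $m(P)$ is consistent. A *rule* assigns a nonempty subset of $\mathcal J$ to every nonempty profile on every agenda.

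The Hamming distance is $d_H(J,K)=|J\setminus K|$. For two profiles of equal length, $D_H$ is the sum of the voters' Hamming distances. A set $K$ is *between* $J$ and $J'$ if $J\cap J'\subseteq K$. Two distinct rational sets are *adjacent* if no third rational set is between them. The *geodesic distance* $d_G$ is the path distance in the resulting graph [3].

In our examples the formulas $\varphi_i$ are atoms, as in [4]. Any nonempty list of truth assignments can then serve as $\mathcal J$: take $\gamma$ to be their disjunction. We write a rational set as the word formed by the atoms it accepts, and write $\mathbf 0$ if it accepts none. The letters $A,B,C$ denote disjoint *blocks* of atoms. For instance, $Ap$ accepts the atoms of $A$ and the atom $p$, and rejects all others. In this notation, $K$ is between $J$ and $J'$ when it accepts every atom accepted by both and no atom rejected by both.

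## 3 Judgment aggregation rules

The rules are those of [1]. All optimisations range over $J\in\mathcal J$.

### 3.1 Rules based on majorities and their sizes

The *maximal Condorcet rule* MC selects the sets $J$ for which $J\cap m(P)$ is a maximal consistent subset of $m(P)$. Equivalently, $V(J,P)$ is minimal under inclusion. The *maxcard Condorcet rule* MCC maximises $|J\cap m(P)|$. The *median rule* MED maximises $\sum_{\varphi\in J}N(P,\varphi)$. The *leximax rule* LEX lexicographically maximises the numbers $|\{\varphi\in J:N(P,\varphi)=k\}|$, for $k\ge n/2$ in decreasing order.

Equivalently, MCC, MED and LEX minimise, respectively,
$$|V(J,P)|,\qquad \sum_{\varphi\in V(J,P)}\mu(P,\varphi),\qquad \sum_{\varphi\in V(J,P)}(\ell+1)^{N(P,\varphi)}. \tag{1}$$
For MED, overruling a majority judgment loses exactly its margin. For LEX, we have $|V(J,P)|\le\ell$, and all rational sets contain equally many judgments of support $n/2$.

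Call an ordering of $\mathcal A$ *admissible* if support is non-increasing along it. Its *output* is the rational set obtained by going through the judgments in order and keeping each one that is consistent with those already kept. The *ranked agenda rule* RA selects the outputs of all admissible orderings. We use the following fact.

> $(*)$ If $K$ is the output of an ordering and $J\ne K$ is rational, then the first judgment belonging to exactly one of them belongs to $K$.

Indeed, if that judgment belonged to $J$, it would be consistent with those kept before it, and so would have been kept.

Write $F\subseteq G$ if $F(P)\subseteq G(P)$ for all agendas and profiles. The following inclusions are known [1, 8].

**Lemma 1.** $\mathrm{MCC}\subseteq\mathrm{MC}$, $\mathrm{MED}\subseteq\mathrm{MC}$ and $\mathrm{LEX}\subseteq\mathrm{RA}\subseteq\mathrm{MC}$.

*Proof.* The first two inclusions hold because the weights in (1) are positive. An admissible ordering begins with $m(P)$, so its output contains a maximal consistent subset of $m(P)$. Hence $\mathrm{RA}\subseteq\mathrm{MC}$.

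Let $J\in\mathrm{LEX}(P)$. Choose an admissible ordering that puts the members of $J$ first among judgments of equal support, and let $K$ be its output. Suppose $K\ne J$, and let $\varphi\in K\setminus J$ be given by $(*)$. As $\neg\varphi$ comes later, $k=N(P,\varphi)\ge n/2$. Every member of $J$ with support at least $k$ precedes $\varphi$, and so lies in $K$. Thus $K$ is lexicographically better than $J$, a contradiction. □

### 3.2 Rules based on changing the profile

The *Young rule* Y returns the rational extensions of $m(Q)$ for the largest majority-consistent subprofiles $Q$ of $P$. The *minimal profile change rule* MPC does the same for the majority-consistent profiles $Q\in\mathcal J^n$ nearest to $P$ in $D_H$.

A set is consistent exactly when some rational set contains it. So Y maximises $\sigma$ and MPC minimises $\delta$, where
$$\sigma(J,P)=\max\{|Q|:Q\text{ a subprofile of }P,\ m(Q)\subseteq J\},$$
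$$\delta(J,P)=\min\{D_H(P,Q):Q\in\mathcal J^n,\ m(Q)\subseteq J\}.$$
The empty subprofile is allowed in the definition of $\sigma$.

### 3.3 Rules based on distances and scores

The *geodesic rule* GEO minimises $\sum_i d_G(J,J_i)$. The rule MAX minimises $\max_i d_H(J,J_i)$. The *reversal scoring rule* REV maximises $\sum_i\sum_{\varphi\in J}\mathrm{rev}(J_i,\varphi)$, where
$$\mathrm{rev}(J_i,\varphi)=\min\{d_H(J_i,K):K\in\mathcal J,\ \varphi\notin K\}.$$
In [1] these rules are called $F^{d_G,\Sigma}$, $F^{d_H,\mathrm{MAX}}$ and $F_{\mathrm{rev}}$.

To compute REV in examples, give each atom $a$ the *weight* $\sum_i\big(\mathrm{rev}(J_i,a)-\mathrm{rev}(J_i,\neg a)\big)$. Each voter contributes her Hamming distance to the nearest rational set that disagrees with her on $a$. The sign is positive if she accepts $a$ and negative otherwise. Up to an additive constant, the score of $J$ is the total weight of the atoms it accepts.

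## 4 Majority-preservation

A rule $F$ is *majority-preserving* if $F(P)=ext(m(P))$ for all majority-consistent $P$. It is *weakly majority-preserving* if $F(P)\supseteq ext(m(P))$ for all such $P$.

**Example 1.** Let $|A|=|B|=3$, put $T=ABp$, and take
$$\mathcal J=\{\mathbf 0,p,A,B,T\},\qquad P=\langle\mathbf 0,\mathbf 0,A,B,T,T\rangle,\qquad P'=\langle\mathbf 0,p,A,B,T,T\rangle .$$
Then $m(P)=\{\neg p\}$ and $m(P')=\emptyset$. The adjacency graph is complete bipartite, with sides $\{\mathbf 0,T\}$ and $\{p,A,B\}$. The voters contribute to the weights as follows.

| Voter | $\mathbf 0$ | $p$ | $A$ | $B$ | $T$ | Total in $P$ | Total in $P'$ |
|---|---|---|---|---|---|---|---|
| atom $p$ | −1 | 1 | −4 | −4 | 4 | −2 | 0 |
| each atom of $A$ | −3 | −4 | 3 | −4 | 4 | 1 | 0 |
| each atom of $B$ | −3 | −4 | −4 | 3 | 4 | 1 | 0 |

The candidates therefore have these values, listed for $P$ and then for $P'$.

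| Candidate | $\mathbf 0$ | $p$ | $A$ or $B$ | $T$ |
|---|---|---|---|---|
| sum of $d_G$ | 6, 7 | 8, 7 | 6, 7 | 6, 5 |
| maximum of $d_H$ | 7, 7 | 6, 6 | 6, 6 | 7, 7 |
| total weight | 0, 0 | −2, 0 | 3, 0 | 4, 0 |

This gives Table 1.

| | $P$ | $P'$ |
|---|---|---|
| $ext(m(\cdot))$ | $\{\mathbf 0,A,B\}$ | $\mathcal J$ |
| GEO | $\{\mathbf 0,A,B,T\}$ | $\{T\}$ |
| MAX | $\{p,A,B\}$ | $\{p,A,B\}$ |
| REV | $\{T\}$ | $\mathcal J$ |

*Table 1: Outcomes in Example 1.*

**Proposition 1.** *The rules MC, MCC, MED, RA, LEX, Y and MPC are majority-preserving. None of GEO, MAX and REV is weakly majority-preserving.*

*Proof.* Each of the conditions $V(J,P)=\emptyset$, $\sigma(J,P)=n$ and $\delta(J,P)=0$ is equivalent to $m(P)\subseteq J$. These are the best possible values, which proves the first claim for all the rules except RA. That rule lies between LEX and MC by Lemma 1. Table 1 proves the second claim. □

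As observed in [1], the failure of MAX extends to other symmetric distances $d$. If $J\ne K$, then $J$ and $K$ have the same maximum distance to $\langle J,J,K\rangle$, so majority-preservation fails. If some $L\in\mathcal J$ satisfies $\max(d(J,L),d(L,K))<d(J,K)$, then $L$ beats $J$, so the weak form fails too.

## 5 Inclusion relationships

Two more agendas separate the majority-preserving rules. Both are used again in Section 6.

**Example 2.** Let $|A|=|B|=|C|=5$, and take
$$\mathcal J=\{A,\ B,\ C,\ AB,\ AC,\ BC,\ p,\ pq,\ Apq,\ Bpq\},\qquad P=\langle A,B,C\rangle .$$
The majority rejects every atom, which is inconsistent. Its margin is 3 on $p$ and $q$, and 1 on the block atoms.

- The sets accepting a minimal set of atoms form $\mathrm{MC}(P)=\{A,B,C,p\}$. By (1), $\mathrm{MCC}(P)=\mathrm{MED}(P)=\{p\}$.
- A change of size at most 4 affects no block. It can only replace $A$ by $Apq$, or $B$ by $Bpq$, at cost 2 each. The majority changes only if both replacements are made. Hence $\mathrm{MPC}(P)=\{pq\}$.
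- Every admissible ordering starts with $\neg p$ and $\neg q$, and every nonempty subprofile rejects $p$ unanimously. So all outcomes of RA, LEX and Y reject $p$.
- Since $m(\langle A,B\rangle)$ is contained in the rational set $AB$, we have $AB\in\mathrm Y(P)$.

**Example 3.** Let $\mathcal J$ consist of
$$x=b_1b_2b_3b_4\qquad\text{and}\qquad y_i=a_ib_i\quad(1\le i\le4).$$
Any two of these sets are at Hamming distance 4. For $0\le s<2t$, let $P_{s,t}$ contain $s$ copies of $x$ and $t$ copies of each $y_i$. The majority rejects each $a_i$ with margin $2t+s$, and each $b_i$ with margin $2t-s$. On this profile the following hold.

(a) MCC selects $\{y_1,\dots,y_4\}$. So does LEX if $s=0$, since all majority judgments then have equal support.

(b) The MED cost in (1) is $4t$ for each $y_i$, and $8t-4s$ for $x$.

(c) An ordering that begins with the four judgments $\neg a_i$ has output $x$. Some admissible ordering begins this way, and all do if $s>0$. So RA selects $x$, and if $s>0$ both RA and LEX select only $x$.

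(d) We have $m(Q)\subseteq y_i$ exactly when at least half of the voters of $Q$ hold $y_i$, because no other set accepts $a_i$. Hence $\sigma(y_i,P_{s,t})=2t$.

(e) If $m(Q)\subseteq x$, then $\sum_i\mu(Q,b_i)\ge0$. Each copy of $x$ adds 4 to this sum, and each other voter adds $-2$. Hence $\sigma(x,P_{s,t})\le3s$.

**Proposition 2.** *The only inclusions between two different rules among the ten are*
$$\mathrm{MCC}\subset\mathrm{MC},\qquad\mathrm{MED}\subset\mathrm{MC},\qquad\mathrm{RA}\subset\mathrm{MC},\qquad\mathrm{LEX}\subset\mathrm{MC},\qquad\mathrm{LEX}\subset\mathrm{RA}.$$
*In particular, these are strict and all other pairs are incomparable.*

*Proof.* Lemma 1 gives the five inclusions. No row of Table 1 is contained in another row in both columns. With Proposition 1, this excludes every inclusion involving GEO, MAX or REV.

In Example 2, MC selects both $p$ and $A$, which none of the other six majority-preserving rules does. Also, Y and MPC each select a set outside $\mathrm{MC}(P)$. This settles the pairs involving MC.

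Divide the remaining rules into the groups $\{\mathrm{MCC},\mathrm{MED}\}$, $\{\mathrm{MPC}\}$ and $\{\mathrm{RA},\mathrm{LEX},\mathrm Y\}$. Rules from different groups have disjoint outcomes in Example 2. Within the groups, use Example 3:

- On $P_{3,2}$, MED selects only $x$, and MCC does not select $x$.
- On $P_{1,2}$, RA and LEX select only $x$, and Y does not select $x$, by (d) and (e).
- On $P_{0,1}$, RA selects $x$ and LEX does not. □

## 6 Unanimity, monotonicity, reinforcement, homogeneity

### 6.1 Unanimity

A rule satisfies *weak unanimity* if any judgment held by all voters belongs to some selected set. It satisfies *strong unanimity* if any such judgment belongs to every selected set.

**Proposition 3.** *Strong unanimity holds for RA, LEX and Y. The rule MC satisfies only the weak form. The other six rules satisfy neither form.*

*Proof.* The unanimous judgments are jointly consistent and come first in every admissible ordering, so RA keeps them all. By Lemma 1, LEX satisfies strong unanimity and MC satisfies weak unanimity. Unanimous judgments also lie in $m(Q)$ for every nonempty subprofile $Q$. This covers Y, since a single voter is majority-consistent.

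In Example 2, all voters reject $p$. Yet MC has an outcome accepting $p$, and all outcomes of MCC, MED and MPC accept $p$. For the remaining three rules, we show that the set $p$ beats the six sets $A,B,C,AB,AC,BC$ that reject the atom $p$.

*MAX.* The set $p$ is at distance 6 from each voter. Each of the six sets is at distance at least 10 from some voter.

*GEO.* The set $p$ is adjacent to all three voters, so its total distance is 3. Since $AB$ is between $A$ and $B$, and symmetrically, a single block has total at least $0+2+2$. Since $A$ is between $AB$ and $C$, and symmetrically, a pair of blocks has total at least $1+1+2$.

*REV.* The atom $p$ has weight $-2-2-6=-10$. Each block atom has weight $6-5-5=-4$, so each of the six sets has total weight at most $-20$. □

### 6.2 Monotonicity

A profile $P'$ is a *$\varphi$-improvement* of $P$ if one voter replaces $\neg\varphi$ by $\varphi$, remaining rational, and nothing else changes. A rule $F$ is *monotonic* if, whenever all sets in $F(P)$ contain $\varphi$, so do all sets in $F(P')$ for every such $P'$.

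Call a cost function $c(J,P)$ *responsive* if $c(J,P')\le c(J,P)$ whenever $P'$ is a $\varphi$-improvement of $P$ and $\varphi\in J$.

**Lemma 2.** *Suppose that for each agenda there is a family $\mathcal C$ of responsive costs such that $F(P)=\bigcup_{c\in\mathcal C}\operatorname{argmin}_J c(J,P)$ for all $P$. Then $F$ is monotonic.*

*Proof.* Let all sets in $F(P)$ contain $\varphi$, and let $P'$ be a $\varphi$-improvement of $P$. Fix $c\in\mathcal C$ and a minimiser $J$ of $c(\cdot,P)$. For every rational $K$ containing $\neg\varphi$,
$$c(J,P')\le c(J,P)<c(K,P)\le c(K,P').$$
The middle inequality holds because $K\notin F(P)$. The last holds because $P$ is a $\neg\varphi$-improvement of $P'$. So $K$ does not minimise $c(\cdot,P')$. □

**Proposition 4.** *The rules MC, MCC, MED, RA, LEX, Y and MAX are monotonic.*

*Proof.* For MCC, MED, LEX, Y and MAX, take the single cost given by (1), by $-\sigma$, or by the maximum distance.

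For MC, take all costs $\sum_{\psi\in V(J,P)}w(\psi)$ with $w:\mathcal A\to(0,\infty)$. Their minimisers lie in $\mathrm{MC}(P)$. Conversely, $J\in\mathrm{MC}(P)$ is a minimiser when $w$ equals 1 on $V(J,P)$ and $\ell+1$ elsewhere.

For RA, take all costs $\sum_{\psi\in\mathcal A\setminus J}2^{\,2\ell N(P,\psi)+\pi(\psi)}$, where $\pi:\mathcal A\to\{1,\dots,2\ell\}$ is a bijection. The exponents are distinct. Sorting by decreasing exponent gives an admissible ordering, and every admissible ordering arises in this way. By $(*)$, its output is the unique minimiser, because each term exceeds the sum of all smaller ones.

All these costs are responsive. When a voter switches to a judgment in $J$, she moves closer to $J$ in Hamming distance. Moreover, no judgment outside $J$ gains support, either in the profile or in any subprofile. So none of the costs of $J$ increases, and Lemma 2 applies. □

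**Proposition 5.** *Neither REV nor MPC is monotonic.*

*Proof.* In Example 1, $P'$ is a $p$-improvement of $P$. We have $\mathrm{REV}(P)=\{ABp\}$, but $\mathbf 0\in\mathrm{REV}(P')$.

For MPC, let $|A|=2$ and $|B|=3$, and take
$$\mathcal J=\{Ap,Aq\}\cup\{r\}\cup\{B,Bp,Bpr\},\qquad P=\langle Ap,r,Bp\rangle,\qquad P'=\langle Ap,r,B\rangle .$$
Then $P'$ is a $\neg p$-improvement of $P$. Sets in different displayed groups are at distance at least 4. So a change of size at most 3, to either profile, leaves each voter in her group. The majority then rejects $A$ and $B$, and is consistent only if it equals $r$. This forces the third voter to hold $Bpr$, and hence the first to hold $Aq$.

The profile $\langle Aq,r,Bpr\rangle$ does have majority $r$. It is at distance 3 from $P$ and 4 from $P'$. Thus $\mathrm{MPC}(P)=\{r\}$, which rejects $p$, while the least distance from $P'$ to a majority-consistent profile is 4. That distance is also attained by $\langle Ap,Ap,B\rangle$, so $Ap\in\mathrm{MPC}(P')$. □

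The next result corrects [1].

**Proposition 6.** *GEO is not monotonic.*

*Proof.* On the atoms $p,a,b,c,e$, put $u=pace$ and $v=abc$, and take
$$\mathcal J=\{\mathbf 0,\ a,\ ab,\ v,\ p,\ pc,\ u\}.$$
The neighbours of $\mathbf 0$ are exactly $a$ and $p$. The neighbours of $p$ are exactly $\mathbf 0$ and $pc$. The pairs $\{a,u\}$, $\{pc,u\}$, $\{pc,v\}$ and $\{u,v\}$ are edges, since no third set is between their members. The pair $\{a,v\}$ is not an edge, because of $ab$. Hence
$$d_G(u,v)=1,\qquad d_G(\mathbf 0,u)=2,\qquad d_G(\mathbf 0,v)=3,\qquad d_G(p,u)=d_G(p,v)=2 .$$

Let $P=\langle u,v,\mathbf 0\rangle$. By the triangle inequality, any $J$ has total distance at least $d_G(J,u)+3$. The set $u$ has total 3. So $\mathrm{GEO}(P)=\{u\}$, and $u$ accepts $p$.

In the $p$-improvement $P'=\langle u,v,p\rangle$, any $J\ne u$ has total at least $d_G(J,u)+2\ge3$. Both $u$ and $v$ have total 3. So $v\in\mathrm{GEO}(P')$, and $v$ rejects $p$. □

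The argument in [1, Section 6.2] assumes that a voter who switches to $\varphi$ cannot get closer, in $d_G$, to a set containing $\neg\varphi$. That step fails here, since $d_G(p,v)<d_G(\mathbf 0,v)$.

### 6.3 Reinforcement

Let $P+Q$ denote the concatenation of two profiles. A rule satisfies *reinforcement* if $F(P+Q)=F(P)\cap F(Q)$ whenever this intersection is nonempty.

**Proposition 7.** *Reinforcement holds for MED, GEO and REV. It fails for MC, MCC, RA, LEX and MAX.*

*Proof.* The first three rules, like all scoring rules and sum-of-distance rules, optimise a sum with one term per voter. If two functions have a common minimiser, the minimisers of their sum are exactly their common minimisers. This gives reinforcement.

For MAX, take $P$ from Example 1 and $Q=\langle A\rangle$. The outcomes intersect in $\{A\}$, but $\mathrm{MAX}(P+Q)=\mathrm{MAX}(P)=\{p,A,B\}$.

For the other four rules, use the agenda of Example 3 with
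$$P=\langle x,y_1,y_2,y_3\rangle,\qquad Q=\langle x,y_1,y_2,y_4\rangle .$$
The overruled majority judgments are as follows.

| | $x$ | $y_1$ | $y_2$ | $y_3$ | $y_4$ |
|---|---|---|---|---|---|
| $V(\cdot,P)$ | $\neg b_4$ | $\neg a_1$ | $\neg a_2$ | $\neg a_3$ | $\neg a_4,\neg b_4$ |
| $V(\cdot,P+Q)$ | $\neg b_3,\neg b_4$ | $\neg a_1$ | $\neg a_2$ | $\neg a_3,\neg b_3$ | $\neg a_4,\neg b_4$ |

The four single judgments in the first row all have support 3. So MC, MCC and LEX select $\{x,y_1,y_2,y_3\}$ on $P$, and by Lemma 1 so does RA. By symmetry, the outcomes on $P$ and $Q$ intersect in $\{x,y_1,y_2\}$.

On $P+Q$, however, MC selects $y_3$, and MCC does not select $x$. The four judgments $\neg a_i$ have support at least 6 and all others at most 5, so RA and LEX select only $x$. □

### 6.4 Homogeneity

Let $kP$ be the concatenation of $k$ copies of $P$. A rule is *homogeneous* if $F(kP)=F(P)$ for all $P$ and all $k\ge1$. By induction on $k$, reinforcement implies homogeneity.

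**Proposition 8.** *The rules Y and MPC fail homogeneity, and hence reinforcement. The other eight rules are homogeneous.*

*Proof.* Proposition 7 covers MED, GEO and REV. Replication preserves $m(P)$ and the ranking of judgments by support. This covers RA, LEX and every rule determined by $m(P)$, including MC and MCC. Replication also preserves the maximum distance to a voter, for any distance, which covers MAX.

For Y and MPC, we use Example 3 and show that $y_1$ is selected on $P_{1,1}$ but not on its double $P_{2,2}$.

*Y.* On $P_{1,1}$, each $y_i$ has $\sigma=2$ by (d), and $x$ has $\sigma\le3$ by (e). Any three voters reject some $b_i$ by majority, so $x$ has $\sigma\le2$ and $y_1$ is selected. On $P_{2,2}$, the set $y_1$ has $\sigma=4$. The subprofile $\langle x,x,y_1,y_2,y_3,y_4\rangle$ shows that $x$ has $\sigma\ge6$.

*MPC.* All nonzero distances equal 4, so it suffices to count the voters changed. On $P_{1,1}$, reaching any $y_i$ takes exactly two changes, by (d). Reaching $x$ takes at least two: every $b_i$ needs a new supporter, and each voter already accepts some $b_i$. So $y_1$ is selected. On $P_{2,2}$, reaching $y_1$ takes three changes. Changing one copy of $y_1$ and one of $y_2$ to $x$ gives every $b_i$ at least five supporters out of ten, and so reaches $x$ in two. □

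## 7 Summary

Propositions 1–8 give the corrected classification.

**Theorem 1.** *Consider the ten rules over all agendas and all numbers of voters. The rule MC strictly contains MCC, MED, RA and LEX, and RA strictly contains LEX. All other pairs are incomparable. The rules have exactly the properties shown in Table 2. The three rules that are not majority-preserving are not weakly majority-preserving either.*

| Rule | Majority-preservation | Weak unanimity | Strong unanimity | Monotonicity | Reinforcement | Homogeneity |
|---|---|---|---|---|---|---|
| MC | yes | yes | no | yes | no | yes |
| MCC | yes | no | no | yes | no | yes |
| MED | yes | no | no | yes | yes | yes |
| RA | yes | yes | yes | yes | no | yes |
| LEX | yes | yes | yes | yes | no | yes |
| Y | yes | yes | yes | yes | no | no |
| MPC | yes | no | no | no | no | no |
| GEO | no | no | no | **no** | yes | yes |
| MAX | no | no | no | yes | no | yes |
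| REV | no | no | no | no | yes | yes |

*Table 2: The classification. Only the bold entry differs from the results stated in [1].*

The correction leaves the final comparison in [1] intact. The rules whose sets of properties are maximal under inclusion are still MED, RA and LEX.
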